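# Dynamic Pricing of Vertically Differentiated Products Beyond Multiplicative Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm prices finite inventories of quality-ranked products for customers who arrive one at a time with independent, privately known scalar types. If utility is type times quality and units have no cost or salvage value, the problem is known to split into single-product problems. We study models that do not split. When unit costs or salvage values are convex in quality, we prove that the value function is $L^\natural$-concave in the aggregate inventories, for arbitrary time-varying type distributions on a bounded interval. The same holds for nonlinear utilities whose virtual increments are monotone and satisfy a curvature ordering. Each marginal value of inventory therefore falls with every inventory level and rises with the time remaining. We then prove a converse. Among smooth net utilities that increase in quality and have a positive cross derivative, inventory monotonicity holds for all assortments and demand processes if and only if the model has convex costs after rescaling quality and type. Finally, with quadratic costs and time-varying demand, computing the optimal profit exactly is #P-hard.

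*Key words:* dynamic pricing, revenue management, vertical differentiation, salvage values, discrete concavity

## 1. Introduction

A suite costs more to service than a standard room, and a premium garment left at the end of a season fetches more from a liquidator than a basic one. In such settings the order in which customers rank the products need not be the order in which the firm wishes to sell them. This paper asks which principles of dynamic pricing survive that change.

Our starting point is the vertical model of Akçay, Natarajan and Xu (2010), henceforth ANX, whose results we cite by their numbers in the manuscript version. A customer of type $\theta$, uniform on $[0,1]$, values quality $q$ at $\theta q$, and there are no costs. Their Theorem 2 is an *aggregation* result: a product's price depends on the inventories of that product and of better ones only through their sum. Their Theorem 3 and Corollary 4 give *monotonicity* of marginal values and prices in inventory and time. Aggregation also yields an exact polynomial-time algorithm. These properties reflect a decomposition that is known for other type distributions, but it relies on multiplicative utility.

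We make three contributions.

1. **Monotonicity without decomposition.** Under a regularity condition and a curvature condition, the value function is $L^\natural$-concave in the aggregate inventories (Theorem 3). This implies every part of ANX's Theorem 3 and turns their aggregation identities into inequalities. Both conditions hold for every demand process when utility is $\theta q$ and costs are convex in $q$. For uniform types and cost slopes in $[0,1]$, prices are also monotone in time and in every inventory (Corollary 4).

2. **A characterization.** Consider smooth net utilities that increase in quality and have a positive cross derivative. Up to rescaling, convex-cost models are the only ones with inventory monotonicity for all assortments and demand processes. Multiplicative models are the only ones with aggregation in the same sense (Theorem 5).

3. **A computational limit.** With quadratic costs and time-varying demand, exact computation of the optimal profit is #P-hard (Theorem 6).

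Section 2 reviews earlier work and Section 3 sets up the model. Section 4 gives the structural results and Section 5 their limits. Section 6 contains two examples and Section 7 concludes. Proofs are in the appendix.

## 2. Related Literature

Gallego and van Ryzin (1994) and Zhao and Zheng (2000) study price monotonicity for one product. For several products with logit demand, see Dong et al. (2009) and the recent review in Su et al. (2026).

The closest work concerns multiplicative utility. Derman et al. (1972) solve the sequential assignment problem with product rewards, using thresholds that do not depend on the qualities. Gershkov and Moldovanu (2009) carry this structure to revenue maximization with private types. Stamatopoulos and Tzamos (2019) show that pricing vertically differentiated inventories is equivalent to pricing homogeneous ones, and that a sale raises all remaining prices. We claim no novelty for the multiplicative case. Theorem 5(b) shows that aggregation fails outside it, so a different argument is needed there. We know of no earlier version of Theorem 3 or Theorem 5(a) for nonmultiplicative models.

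Several tools are borrowed. Virtual values and ironing come from Mussa and Rosen (1978) and Myerson (1981), and comparison by convex transformations from Pratt (1964). For $L^\natural$-concavity see Murota (2003); Zipkin (2008), Li and Yu (2014) and Hu and Zhou (2022) use it in dynamic programs. The usual preservation argument does not apply directly here, because the feasible transitions do not form a lattice. The new step is to enlarge the firm's options so that they do, and to prove that the added options are never needed.

Papadimitriou et al. (2024) and Teng and Yang (2026) prove hardness results for online stochastic matching. Our reduction shares the former's pattern of early choices followed by a test, and the latter's use of differences of optimal values to count subsets.

## 3. A General Model of Vertical Differentiation

### 3.1. Dynamic Programming Formulation

Products $1,\dots,n$ are indexed from best to worst, and $n+1$ denotes no purchase. For $x\in\mathbb Z_+^n$, let
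$$|x|_k=x_1+\dots+x_k,\qquad A(x)=\{j:x_j>0\}\cup\{n+1\}.$$
Let $e_j$ be the $j$th unit vector, with $e_{n+1}=0$.

Periods are indexed by the time remaining. In period $t$ one customer arrives with probability $\lambda_t$. Her private type has distribution $F_t$ on a compact interval $\Theta$, independently of other periods. We call $(\lambda_t,F_t)_t$ the *demand process*.

The customer chooses $j\in A(x)$ to maximize $u_j(\theta)-p_j$, breaking ties as the firm directs. The functions $u_1\ge\dots\ge u_n\ge u_{n+1}=0$ are continuous. A sale of product $j$ costs $s_j$, and $p_{n+1}=s_{n+1}=0$. Define the net utilities and their increments by
$$v_j=u_j-s_j,\qquad d_k=v_k-v_{k+1}.$$
Throughout, each $d_k$ is strictly increasing in $\theta$. It may take negative values.

Let $V_t(x)$ be the optimal expected profit, with $V_0=0$. For $j\in A(x)$, write $\Delta_jV_t(x)=V_t(x)-V_t(x-e_j)$. If $s_j$ is instead a salvage value, the optimal revenue is $V_t(x)+\sum_js_jx_j$ and the optimal prices are unchanged.

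### 3.2. Virtual Increments

Let $\theta_t(\beta)$ be the largest $\theta\in\Theta$ that the period-$t$ type equals or exceeds with probability at least $\beta$. Put $r_{kt}(\beta)=\beta\,d_k(\theta_t(\beta))$.

**Assumption R.** For each $t$ there are nonincreasing integrable functions $\psi_{1t},\dots,\psi_{nt}$ on $(0,1)$ such that
$$r_{kt}(\beta)\le\int_0^\beta\psi_{kt}(\omega)\,d\omega\qquad(1\le k\le n,\ 0\le\beta\le1),$$
with equality unless $\beta$ lies in an open interval on which all $n$ functions are constant.

We call the $\psi_{kt}$ *virtual increments* and set $w_{jt}=\sum_{k=j}^n\psi_{kt}$, with $w_{n+1,t}=0$. The following reduction is standard.

**Lemma 1.** *Under Assumption R,*
$$V_t(x)=(1-\lambda_t)V_{t-1}(x)+\lambda_t\int_0^1\max_{j\in A(x)}\{w_{jt}(\omega)+V_{t-1}(x-e_j)\}\,d\omega.\tag{1}$$

**Proof.** See Appendix EC.1.

### 3.3. Ordered Curvature

**Assumption C.** For each $k<n$ there is a strictly increasing convex $\phi_k:\mathbb R\to\mathbb R$ with $\phi_k(0)\le0$ such that $\psi_{kt}=\phi_k\circ\psi_{k+1,t}$ for all $t$.

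The main example is the *convex-cost model*
$$v_j(\theta)=a_jh(\theta)-b_j,\qquad \sigma_1\ge\dots\ge\sigma_n,\quad\text{where }\sigma_k=\frac{b_k-b_{k+1}}{a_k-a_{k+1}}.\tag{2}$$
Here $a_1>\dots>a_n>a_{n+1}=0$, $b_{n+1}=0$, and $h$ is continuous and strictly increasing. ANX treat $a_j=q_j$, $h(\theta)=\theta$ and $b_j=0$, with uniform types.

**Lemma 2.** *Assumptions R and C hold in each of these cases:*

*(a) the convex-cost model, with any demand process;*

*(b) uniform types on $[0,1]$ and $d_k(\theta)=c_k(\theta+\rho_k\theta^2)$, where $c_k>0$ and $1>\rho_1\ge\dots\ge\rho_n\ge0$.*

**Proof.** See Appendix EC.1.

## 4. Pricing Under Ordered Curvature

### 4.1. Structural Properties

For $i<j\le n+1$, the value of upgrading an additional unit from $j$ to $i$ is
$$\Gamma_t^{ij}(x)=V_t(x+e_i)-V_t(x+e_j).$$
Write $U_t(y)=V_t(x)$, where $y_k=|x|_k$. The domain of $U_t$ is $\mathcal D=\{y\in\mathbb Z^n:0\le y_1\le\dots\le y_n\}$.

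A function $U$ on $\mathcal D$ is *$L^\natural$-concave* if
$$U\big((y-m\mathbf 1)\vee y'\big)+U\big(y\wedge(y'+m\mathbf 1)\big)\ge U(y)+U(y')\tag{3}$$
for all $y,y'\in\mathcal D$ and integers $m\ge0$. Here $\vee$ and $\wedge$ are the componentwise maximum and minimum, and both points on the left lie in $\mathcal D$.

**Theorem 3.** *Under Assumptions R and C, the following hold for every $t$.*

*(a) $U_t$ is $L^\natural$-concave. In particular, suppose that for some integer $m\ge0$ we have $|x'|_k-|x|_k\le m$ for all $k$, with equality for $i\le k<j$. Then*
$$\Gamma_t^{ij}(x')\le\Gamma_t^{ij}(x).\tag{4}$$

*(b) $\Delta_jV_t(x)$ is nonincreasing in every $x_i$, including $x_j$.*

*(c) $\Delta_jV_t(x)$ is nondecreasing in $t$. If $F_{t+1}=F_t$ and $\lambda_{t+1}\le\lambda_t$, then $V_{t+1}-V_t\le V_t-V_{t-1}$.*

*(d) If $i'<i\le j\le n$ and $x_{i'},x_j\ge1$, then $\Delta_jV_t(x-e_{i'}+e_i)\le\Delta_jV_t(x)$.*

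**Proof.** See Appendix EC.2.

Parts (b) and (c) are the four assertions of ANX's Theorem 3. The identity behind their Theorem 2(c) is equality in part (d), which we call the *aggregation property*. In general, product $j$ is worth more when the better units in stock are further from it in quality.

### 4.2. Optimal Prices

Call $i<j$ *adjacent at $x$* if they are consecutive elements of $A(x)$.

**Corollary 4.** *Under Assumptions R and C, there are optimal prices with the following properties.*

*(a) If $i<j$ are adjacent at $x$, the markup $p_{it}(x)-p_{jt}(x)$ is a nonnegative, nondecreasing function of $D=\Gamma_{t-1}^{ij}(x-e_i-e_j)$. The function depends only on $i,j,t$. With $y=|x|_i-1$,*
$$\Gamma_{t-1}^{ij}(ye_i)\le D\le\Gamma_{t-1}^{ij}(ye_1+|x|_ne_j).\tag{5}$$

*(b) This markup is nonincreasing in $x_l$ for $l\le i$ and nondecreasing in $x_l$ for $l\ge j$. The price $p_{it}(x)$ is nonincreasing in $x_l$ for $l\le i$.*

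*(c) Suppose that $u_j=\theta q_j$, types are uniform on $[0,1]$, and the slopes $\sigma_k=(s_k-s_{k+1})/(q_k-q_{k+1})$ satisfy $1\ge\sigma_1\ge\dots\ge\sigma_n\ge0$. Then, for $x_j>0$,*
$$p_{jt}(x)=\tfrac12\big(q_j+s_j+\Delta_jV_{t-1}(x)\big).$$
*This price is nondecreasing in $t$ and nonincreasing in every inventory level.*

**Proof.** See Appendix EC.3.

The left side of (5) is the value difference in ANX's exact markup formula, their Theorem 2(d). That formula thus remains a lower bound in the wider model. Each bound in (5) requires a dynamic program with at most three products, whatever the size of the assortment.

## 5. Limits of Monotonicity and Aggregation

### 5.1. A Characterization

Let $\Theta$ have nonempty interior. A *smooth vertical family* is a continuous function $v$ on $[0,\bar q]\times\Theta$ such that

- $v(0,\theta)=0$ for all $\theta$;
- in the interior, $v$ is $C^4$ with $v_q>0$ and $v_{q\theta}>0$.

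An *assortment* is a list $\bar q\ge q_1>\dots>q_n>0$, with net utilities $v_j=v(q_j,\cdot)$.

**Theorem 5.** *Let $v$ be a smooth vertical family.*

*(a) The following are equivalent.*

- *(i) For every assortment and demand process, $\Delta_jV_t(x)$ is nonincreasing in $x_i$ for all $i\ne j$ and all $t$.*
- *(ii) For every assortment and demand process, every $U_t$ is $L^\natural$-concave.*
- *(iii) $v(q,\theta)=a(q)h(\theta)-b(a(q))$, where $a$ and $h$ are continuous and strictly increasing, $b$ is convex, and $a(0)=b(0)=0$.*

*If (iii) fails, then (i) fails with four products, at most five periods, and at most two types per period.*

*(b) The aggregation property holds for every assortment and demand process if and only if (iii) holds with $b=0$.*

**Proof.** See Appendix EC.4.

Vertical differentiation alone therefore does not make inventories substitutes. In every smooth vertical family outside the convex-cost class, an extra unit of one product can raise the marginal value of another. Lemma 2(b) is consistent with this, since it concerns one fixed distribution.

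### 5.2. Hardness of Exact Computation

The failure of aggregation does not by itself exclude some other efficient exact algorithm. The next result does, unless every #P problem is solvable in polynomial time.

**Theorem 6.** *Computing $V_T(x)$ exactly is #P-hard under Turing reductions when $u_j=\theta q_j$, $s_j=q_j^2$, each product has one unit, and each $F_t$ has finite support. The demand process is listed period by period, and all data are rationals written in binary.*

**Proof.** See Appendix EC.5.

## 6. Numerical Examples

### 6.1. Convex Costs

Take uniform types on $[0,1]$, $\lambda_t=1$, utility $\theta q_j$, $q=(2,1)$ and $s=(\frac12,0)$. Then
$$V_1(1,1)=\tfrac5{16},\qquad V_1(1,0)=\tfrac9{32},\qquad V_1(0,2)=V_1(0,1)=\tfrac14.$$
With two periods left, product 2 is priced at $33/64$ in state $(1,1)$ and at $1/2$ in state $(0,2)$. Aggregation fails in the direction given by Theorem 3(d).

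### 6.2. Concave Costs

Take utility $\theta q_j$, $q=(3,2,1)$ and $s=(3,3,2)$. In periods $1,2,3,4$ the types are $10,\,4,\,5.5,\,2.9$, and the arrival probabilities are $0.5,\,0.5,\,0.01,\,1$. Each column lists the products of which one unit is held.

| | 1 | 2 | 3 | 1,2 | 1,3 | 2,3 | 1,2,3 |
|---|---|---|---|---|---|---|---|
| $V_2$ | 13.5 | 8.5 | 4 | 16 | 14.5 | 9.5 | 16 |
| $V_3$ | 13.5 | 8.5 | 4 | 16.06 | 14.53 | 9.525 | 16.07 |
| $V_4$ | 13.5 | 8.5 | 4 | 16.3 | 14.53 | 9.525 | 17.33 |

Adding product 3 to products 1 and 2 raises $\Delta_1V_4$ from $7.8$ to $7.805$.

## 7. Conclusions

Aggregation and monotonicity appear together in the multiplicative model, but they have different ranges of validity. For smooth vertical families and unrestricted demand, aggregation requires multiplicative net utility, while inventory monotonicity holds exactly for convex costs after rescaling. In the larger class, markups can still be bracketed by small dynamic programs, although the optimal profit is hard to compute exactly.

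We have not characterized monotonicity for a single fixed type distribution. Monotonicity of prices in time and in lower-quality inventories is proved only in the setting of Corollary 4(c). Theorem 6 leaves open the complexity of stationary demand and of approximation.

# Proofs of Statements

## EC.1. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Put $m_j=p_j-s_j$, so that a customer maximizes $v_j(\theta)-m_j$. Let $\beta_k$ be the probability that she buys one of products $1,\dots,k$, with $\beta_0=0$ and $\beta_{n+1}=1$. The vector $\beta$ is nondecreasing, and $\beta_j=\beta_{j-1}$ if $x_j=0$. Call such vectors feasible.

Let $i\le n$ be bought with positive probability. Let $j$ be the next such product, or $n+1$ if there is none. The $d_k$ are strictly increasing, so anyone who buys a better product than $i$ has a type at least as high as any buyer of $i$. Hence $v_i(\theta)-v_j(\theta)\ge m_i-m_j$ with probability at least $\beta_i$, which gives
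$$m_i-m_j\le\sum_{k=i}^{j-1}d_k(\theta_t(\beta_i)).$$
The expected margin is the sum of $\beta_i(m_i-m_j)$ over these pairs, so it is at most $\sum_kr_{kt}(\beta_k)$.

Conversely, for feasible $\beta$ set
$$m_j=\sum_{k=j}^nd_k(\theta_t(\beta_k)).\tag{6}$$
Then $j$ is an optimal choice for type $\theta_t(\omega)$ whenever $\beta_{j-1}<\omega\le\beta_j$. For uniform $\omega$ this type has distribution $F_t$, so the bound is attained.

Conditional on an arrival, the firm therefore maximizes the left side of
$$\sum_kr_{kt}(\beta_k)+\sum_{j\in A(x)}(\beta_j-\beta_{j-1})V_{t-1}(x-e_j)\le\sum_{j\in A(x)}\int_{\beta_{j-1}}^{\beta_j}\big(w_{jt}(\omega)+V_{t-1}(x-e_j)\big)d\omega.$$
The inequality is Assumption R, and the right side is at most the integral in (1).

Let $j(\omega)$ be the largest maximizer in (1). It is nondecreasing, because $w_{it}-w_{jt}$ is nonincreasing for $i<j$. It is also constant on any interval on which all the $\psi_{kt}$ are constant. Taking $\beta_k$ to be the measure of $\{\omega:j(\omega)\le k\}$ thus makes both inequalities equalities. ∎

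**Proof of Lemma 2.** (a) The function $\beta\,h(\theta_t(\beta))$ is bounded and upper semicontinuous on $[0,1]$. Its least concave majorant is therefore continuous, agrees with it at $0$ and $1$, and is affine near every point where the two differ. Let $z_t$ be the right derivative of the majorant. Assumption R holds with
$$\psi_{kt}=(a_k-a_{k+1})(z_t-\sigma_k).\tag{7}$$
Assumption C holds with
$$\phi_k(z)=(a_k-a_{k+1})\Big(\frac z{a_{k+1}-a_{k+2}}+\sigma_{k+1}-\sigma_k\Big).$$

(b) With $\theta=1-\omega$, the derivative of $r_{kt}$ at $\omega$ is
$$\psi_k=c_k\big(2\theta-1+\rho_k(3\theta^2-2\theta)\big).$$
Its derivative in $\theta$ is $c_k(2+\rho_k(6\theta-2))>0$, which gives Assumption R.

The ratio of these derivatives for $k$ and $k+1$ is nondecreasing in $\theta$. So $\psi_k$ is a strictly increasing convex function $\phi_k$ of $\psi_{k+1}$, which we extend to $\mathbb R$ along its end tangents. The zero of $\psi_{k+1}$ lies in $[\frac12,\frac23)$. There $\psi_k=c_k(\rho_k-\rho_{k+1})(3\theta^2-2\theta)\le0$, so $\phi_k(0)\le0$. ∎

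## EC.2. Proof of Theorem 3

For fixed $t$ and $\omega$, write $\psi_k=\psi_{kt}(\omega)$ and let $M(x)$ be the maximum in (1).

**Lemma EC1.** *For all $t$, $x$ and $k<n$, we have $\Gamma_t^{k,k+1}(x)\ge\phi_k\big(\Gamma_t^{k+1,k+2}(x)\big)$.*

**Proof.** The set $K=\{(\alpha,\alpha'):\alpha\ge\phi_k(\alpha')\}$ is closed and convex. A point stays in $K$ if $\alpha$ is raised or $\alpha'$ is lowered. Since $(0,0)\in K$, the claim holds for $t=0$.

Assume it for $t-1$, and consider
$$\alpha=M(x+e_k)-M(x+e_{k+1}),\qquad\alpha'=M(x+e_{k+1})-M(x+e_{k+2}).$$
Let $j$ attain $M(x+e_{k+1})$.

If $j\in A(x)$, use $j$ in the other two states. This gives
$$\alpha\ge\Gamma_{t-1}^{k,k+1}(x-e_j),\qquad\alpha'\le\Gamma_{t-1}^{k+1,k+2}(x-e_j).$$
Otherwise $j=k+1$. Using $k$ and $k+2$ in the other two states gives $\alpha\ge\psi_k$ and $\alpha'\le\psi_{k+1}$.

In both cases $(\alpha,\alpha')\in K$. By (1), the pair $(\Gamma_t^{k,k+1}(x),\Gamma_t^{k+1,k+2}(x))$ is an average of points of $K$, so it lies in $K$. ∎

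Selling product $j$ subtracts from $y$ the indicator vector of $\{j,\dots,n\}$. The next lemma shows that allowing every binary vector gains nothing.

**Lemma EC2.** *With $y_k=|x|_k$,*
$$M(x)=\max\{\psi\cdot z+U_{t-1}(y-z):z\in\{0,1\}^n,\ y-z\in\mathcal D\}.\tag{8}$$

**Proof.** The choices $j\in A(x)$ correspond exactly to the feasible nondecreasing vectors $z$. Take a maximizer in (8) with as many ones as possible, and suppose that $z_k=1$ and $z_{k+1}=0$ for some $k<n$.

The inventory corresponding to $y-z$ has $x_{k+1}+1$ units of product $k+1$. Write it as $\hat x+e_{k+1}$ with $\hat x\ge0$. Two changes to $z$ are feasible.

- Raising $z_{k+1}$ to one produces the inventory $\hat x+e_{k+2}$. By the choice of $z$ this is strictly worse, so $\Gamma_{t-1}^{k+1,k+2}(\hat x)>\psi_{k+1}$.
- Lowering $z_k$ to zero produces $\hat x+e_k$. This is no better, so $\Gamma_{t-1}^{k,k+1}(\hat x)\le\psi_k$.

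Lemma EC1 and the first inequality give $\Gamma_{t-1}^{k,k+1}(\hat x)>\phi_k(\psi_{k+1})=\psi_k$, contradicting the second. Hence $z$ is nondecreasing. ∎

**Proof of (a).** The function $U_0=0$ satisfies (3). Assume that $U_{t-1}$ does. Let $z,z'$ be maximizers in (8) at $y,y'$, and put $\tilde y=y-z$ and $\tilde y'=y'-z'$. Define
$$z^\vee=\big((y-m\mathbf1)\vee y'\big)-\big((\tilde y-m\mathbf1)\vee\tilde y'\big),$$
$$z^\wedge=\big(y\wedge(y'+m\mathbf1)\big)-\big(\tilde y\wedge(\tilde y'+m\mathbf1)\big).$$
Both vectors are binary, and they are feasible in (8) at the two points on the left of (3). Moreover $z^\vee+z^\wedge=z+z'$.

Applying (3) for $U_{t-1}$ to $\tilde y,\tilde y'$ now shows that the right side of (8) satisfies (3). Averaging in (1) preserves this inequality, so $U_t$ is $L^\natural$-concave.

For (4), let $y$ and $y'$ be the aggregate vectors of $x'+e_i$ and $x+e_j$. Checking the coordinates inside and outside $\{i,\dots,j-1\}$ shows that $(y-m\mathbf1)\vee y'$ corresponds to $x+e_i$, and $y\wedge(y'+m\mathbf1)$ to $x'+e_j$. Then (3) is (4).

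**Proof of (b).** We need
$$V_t(x+e_i+e_j)+V_t(x)\le V_t(x+e_i)+V_t(x+e_j).$$
By symmetry take $i\le j$. Apply (4) to $\Gamma_t^{j,n+1}$ with $x'=x+e_i$ and $m=1$.

**Proof of (c).** By (1),
$$V_t(x)-V_{t-1}(x)=\lambda_t\int_0^1\max_{l\in A(x)}\{w_{lt}(\omega)-\Delta_lV_{t-1}(x)\}\,d\omega.\tag{9}$$
As $x$ increases, $A(x)$ grows and, by (b), each $\Delta_lV_{t-1}(x)$ weakly falls. So (9) is nondecreasing in $x$, which says that $\Delta_jV_t\ge\Delta_jV_{t-1}$.

If $F_{t+1}=F_t$, we may use the same virtual increments in both periods. The integrand in (9) is then nonnegative and is no larger at $t+1$ than at $t$. This gives the second assertion.

**Proof of (d).** Apply (4) to $\Gamma_t^{j,n+1}$ with $m=0$, comparing $x-e_j-e_{i'}+e_i$ with $x-e_j$. ∎

## EC.3. Proof of Corollary 4

In this section $\Gamma$ denotes $\Gamma_{t-1}$. Let $i<j<l$ be consecutive elements of $A(x)$, and fix $\omega$. We first show that if $i$ is strictly better than $j$ in (1), then $j$ is strictly better than $l$.

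Put $\hat x=x-e_i-e_j$. The premise is $\sum_{k=i}^{j-1}\psi_k>\Gamma^{ij}(\hat x)$, so $\psi_k>\Gamma^{k,k+1}(\hat x)$ for some $k<j$. By Lemma EC1 and Assumption C, this inequality passes to every larger $k$. Hence
$$\sum_{k=j}^{l-1}\psi_k>\Gamma^{jl}(\hat x)\ge\Gamma^{jl}(x-e_j-e_l),$$
where the last step is (4) with $m=1$. This proves the claim.

For adjacent $i<j$, the largest maximizer in (1) is therefore at most $i$ exactly when $w_{it}(\omega)-w_{jt}(\omega)>D$. Let $\beta$ be the measure of this set of $\omega$. By (6), optimal prices are given by
$$p_{it}(x)-p_{jt}(x)=u_i(\theta_t(\beta))-u_j(\theta_t(\beta)).\tag{10}$$

**Proof of (a).** Expression (10) is nonnegative, and it is nondecreasing in $D$ because $\beta$ is nonincreasing in $D$. The aggregate vectors of $ye_i$, $x-e_i-e_j$ and $ye_1+|x|_ne_j$ are componentwise nondecreasing in that order. They agree on $\{i,\dots,j-1\}$. So (5) follows from (4) with $m=0$.

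**Proof of (b).** Apply (4) with $m=1$ when $l\le i$, and with $m=0$ when $l\ge j$. The price of product $i$ is the sum of the markups from $i$ downward.

**Proof of (c).** Put $\delta_k=q_k-q_{k+1}$. Here $\psi_{kt}(\omega)=\delta_k(1-2\omega-\sigma_k)$. It lies in the interval $J_k=[\delta_k(-1-\sigma_k),\,\delta_k(1-\sigma_k)]$, which contains zero.

Copy the optimal choice at $x+e_{k+1}$ to $x+e_k$ as in Lemma EC1, and do the same in the opposite direction. By induction on time, $\Gamma^{k,k+1}(x)\in J_k$ for all $x$. Thus $|D+s_i-s_j|\le q_i-q_j$, and
$$\theta_t(\beta)=\frac12\Big(1+\frac{D+s_i-s_j}{q_i-q_j}\Big).$$
Since $D=\Delta_iV_{t-1}(x)-\Delta_jV_{t-1}(x)$, summing (10) gives the price formula. Theorem 3(b) and (c) give its monotonicity. ∎

## EC.4. Proof of Theorem 5

A point mass at $\theta$ satisfies Assumption R with virtual increments $d_k(\theta)$. A distribution on $\theta_L<\theta_H$ with mass $\pi\in(0,1)$ at $\theta_H$ also satisfies it. Its virtual increments are
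$$d_k(\theta_H)\ \text{ for }\omega\le\pi,\qquad\frac{d_k(\theta_L)-\pi d_k(\theta_H)}{1-\pi}\ \text{ for }\omega>\pi.\tag{11}$$
Thus (1) applies to all the counterexamples below. Their types are interior, so every $d_k(\theta)$ is positive.

Call $V_t$ *separable* if
$$U_t(y)=\sum_k\sum_{i=1}^{y_k}\gamma_k(i)$$
with each $\gamma_k$ nonincreasing. Set $\gamma_k(0)=\infty$. The next lemma is the recursion of Derman et al. (1972), applied to each increment.

**Lemma EC3.** *Suppose that $V_{t-1}$ is separable. Suppose also that for each $\omega$ there is $r\in\{1,2,\dots,\infty\}$ such that, for every $k$, $\psi_{kt}(\omega)\le\gamma_k(i)$ when $i<r$ and $\psi_{kt}(\omega)\ge\gamma_k(i)$ when $i\ge r$. Then $V_t$ is separable, with coefficients*
$$(1-\lambda_t)\gamma_k(i)+\lambda_t\int_0^1\operatorname{median}\{\gamma_k(i),\psi_{kt}(\omega),\gamma_k(i-1)\}\,d\omega.$$

**Proof.** Relative to no sale, selling product $j$ gains
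$$\sum_{k\ge j}(\psi_k-\gamma_k(y_k))\le\sum_k(\psi_k-\gamma_k(y_k))^+.$$
Equality is attained by selling the $r$th best unit in stock, or nothing if there are fewer than $r$ units. Substituting in (1) and taking differences gives the formula. The $i$th new coefficient lies between $\gamma_k(i)$ and $\gamma_k(i-1)$, so the new sequence is nonincreasing. ∎

**Lemma EC4.** *Let $n=4$ and let $V_t$ be separable. Suppose that there are interior types $\theta'$ and $\theta^\circ$ such that, with $g_k=d_k(\theta')-\gamma_k(1)$,*
$$g_2=0,\qquad g_1g_3<0,\qquad d_3(\theta')>\gamma_3(2),\tag{12}$$
$$d_3(\theta^\circ)=\gamma_3(2),\qquad d_2(\theta^\circ)>\gamma_2(2),\qquad d_k(\theta^\circ)<\gamma_k(1)\ \ (k=1,2).\tag{13}$$
*Then two further periods, each with a single type, can be added so that $V_{t+2}$ violates (i).*

**Proof.** For $S\subseteq\{1,2,3\}$, let $V_\tau[S]$ be the value with one unit of each product in $S$ and at least $\tau$ units of product 4. By induction in (1), it does not depend on the exact number of the latter. In these states, selling product 4 to an interior type is strictly better than no sale.

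By (13) and continuity, there is a type $\theta''$ slightly below $\theta^\circ$ with
$$d_3(\theta'')<\gamma_3(2),\qquad d_2(\theta'')+d_3(\theta'')>\gamma_2(2)+\gamma_3(2),$$
and $d_k(\theta'')<\gamma_k(1)$ for $k=1,2$. Let type $\theta'$ arrive with probability $\varepsilon$ in period $t+1$. Let type $\theta''$ arrive surely in period $t+2$.

At $\varepsilon=0$, these inequalities make product 2 the unique optimal sale in period $t+2$ at $S=\{1,2\}$. They make product 4 the unique optimal sale at $S=\{2,3\}$. Both statements remain true for small $\varepsilon>0$.

Now sell product 2 at $\{1,2,3\}$ and product 4 at $\{2\}$. The current rewards cancel, and
$$V_{t+2}[123]+V_{t+2}[2]-V_{t+2}[12]-V_{t+2}[23]\ \ge\ V_{t+1}[13]+V_{t+1}[2]-V_{t+1}[1]-V_{t+1}[23].$$

The four states on the right have $(y_1,y_2,y_3)$ equal to $(1,1,2)$, $(0,1,1)$, $(1,1,1)$ and $(0,1,2)$. The corresponding combination of $V_t$ vanishes by separability.

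Put $f=d_3(\theta')-\gamma_3(2)>0$. Relative to selling product 4, the best gains from type $\theta'$ in these states are $f+g_1^+$, $g_3^+$, $(g_1+g_3)^+$ and $f$. The right side therefore equals
$$\varepsilon\big(g_1^++g_3^+-(g_1+g_3)^+\big)>0.$$
So adding a unit of product 3 strictly raises $\Delta_1V_{t+2}$. ∎

**Proof of (a).** Lemma 2(a) and Theorem 3 show that (iii) implies (ii). The proof of Theorem 3(b) uses only (3), so (ii) implies (i). Assume (i), and put
$$R=\frac{\partial^2\log v_{q\theta}}{\partial q\,\partial\theta}.$$

*Step 1: $R$ vanishes.* Otherwise $R$ has a constant nonzero sign on an open rectangle. Choose four qualities and types $\theta_2<\theta_L<\theta_1<\theta_H$ within that rectangle.

If $R>0$, then for $q>\tilde q$ and $\theta>\tilde\theta$ in the rectangle,
$$v_{q\theta}(q,\theta)\,v_{q\theta}(\tilde q,\tilde\theta)>v_{q\theta}(q,\tilde\theta)\,v_{q\theta}(\tilde q,\theta).$$
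Integrating over adjacent quality intervals shows that $d_k'/d_{k+1}'$ is strictly increasing for $k=1,2$. On these types, $d_k$ is thus a strictly convex function of $d_{k+1}$. If $R<0$, it is strictly concave.

Write $d(\theta)$ and $\gamma(i)$ for the vectors indexed by $k$. Let $\theta_1$ and $\theta_2$ arrive surely in periods 1 and 2. By Lemma EC3, $V_2$ is separable with $\gamma(1)=d(\theta_1)$ and $\gamma(2)=d(\theta_2)$.

*Case 1: $R<0$.* In period 3, let $\theta_H$ arrive with probability $\frac12$. By Lemma EC3, $V_3$ is separable with
$$\gamma(1)=\tfrac12\big(d(\theta_1)+d(\theta_H)\big),\qquad\gamma(2)=\tfrac12\big(d(\theta_2)+d(\theta_1)\big).$$
Define $\theta^\circ\in(\theta_2,\theta_1)$ by $d_3(\theta^\circ)=\gamma_3(2)$. Strict concavity of $d_2$ in $d_3$ gives $d_2(\theta^\circ)>\gamma_2(2)$.

*Case 2: $R>0$.* In period 3, let a customer arrive surely, with type $\theta_H$ with probability $\pi$ and type $\theta_L$ otherwise. Take $\pi>0$ so small that the low virtual increments in (11) lie strictly between $d(\theta_2)$ and $d(\theta_1)$. By Lemma EC3, $V_3$ is separable with
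$$\gamma(1)=(1-\pi)d(\theta_1)+\pi d(\theta_H),\qquad\gamma(2)=d(\theta_L)-\pi\big(d(\theta_H)-d(\theta_1)\big).$$
Define $\theta^\circ\in(\theta_2,\theta_L)$ by $d_3(\theta^\circ)=\gamma_3(2)$. Strict convexity of $d_2$ in $d_3$ gives
$$\frac{d_2(\theta_L)-d_2(\theta^\circ)}{d_2(\theta_H)-d_2(\theta_1)}<\frac{d_3(\theta_L)-d_3(\theta^\circ)}{d_3(\theta_H)-d_3(\theta_1)}=\pi.$$
So again $d_2(\theta^\circ)>\gamma_2(2)$.

In both cases, define $\theta'\in(\theta_1,\theta_H)$ by $d_2(\theta')=\gamma_2(1)$. As functions of $d_2$, one of $d_1,d_3$ is strictly convex and the other strictly concave. Jensen's inequality gives $g_1g_3<0$.

The remaining inequalities in (12) and (13) follow from $\theta^\circ<\theta_1<\theta'$ and $\gamma(2)<d(\theta_1)<\gamma(1)$. Lemma EC4 now contradicts (i).

*Step 2: the representation.* Since $R=0$, the function $v_{q\theta}$ is a product of positive functions of $q$ and of $\theta$. Fix an interior type $\theta_0$. Integrating, and using continuity and $v(0,\cdot)=0$, gives
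$$v(q,\theta)=a(q)h(\theta)+v(q,\theta_0).$$
Here $a$ and $h$ are continuous and strictly increasing, and $a(0)=0$. Define $b$ by $b(a(q))=-v(q,\theta_0)$. It is continuous, vanishes at zero, and is $C^2$ in the interior.

*Step 3: $b$ is convex.* Otherwise $b''<0$ on an interval. Choose four qualities whose values of $a$ lie in that interval. Then $d_k=(a_k-a_{k+1})(h-\sigma_k)$ with $\sigma_1<\sigma_2<\sigma_3$.

Take interior types $\theta_1>\theta_2$, and let $\theta_i$ arrive in period $i$ with probability $\lambda<1$. For $\lambda$ near one we have $d(\theta_2)<\lambda d(\theta_1)$. Lemma EC3 then makes $V_2$ separable, with $\gamma(i)=\lambda d(\theta_i)$ for $i=1,2$.

The difference $d_k(\theta)-\gamma_k(i)$ has the sign of
$$h(\theta)-\lambda h(\theta_i)-(1-\lambda)\sigma_k.$$
Let $\theta'$ be its zero for $(k,i)=(2,1)$, and $\theta^\circ$ its zero for $(k,i)=(3,2)$. For $\lambda$ near one, these zeros exist and are near $\theta_1$ and $\theta_2$. This gives the last condition in each of (12) and (13). The others follow from $\sigma_1<\sigma_2<\sigma_3$. Lemma EC4 again contradicts (i).

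Hence (iii) holds. Each counterexample used four products, at most five periods and at most two types per period.

**Proof of (b).** Suppose $v=a(q)h(\theta)$. By (7), $\psi_{kt}/(a_k-a_{k+1})$ does not depend on $k$. By induction, Lemma EC3 applies in every period and $\gamma_k(i)/(a_k-a_{k+1})$ does not depend on $k$. So $\Delta_jV_t(x)=\sum_{k\ge j}\gamma_k(|x|_k)$, which gives aggregation.

If $v$ is not multiplicative, there are two qualities and interior types $\theta_2<\theta_1$ for which the ratios $d_k(\theta_2)/d_k(\theta_1)$, $k=1,2$, differ. Both ratios lie in $(0,1)$; choose $\lambda$ strictly between them. Let $\theta_1$ arrive with probability $\lambda$ in period 1, and let $\theta_2$ arrive surely in period 2.

The numbers $g_k=d_k(\theta_2)-\lambda d_k(\theta_1)$ have opposite signs. By (1),
$$\Delta_2V_2(1,1)=d_2(\theta_2)+g_1^+-(g_1+g_2)^+\ >\ d_2(\theta_2)-g_2^+=\Delta_2V_2(0,2).$$
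So aggregation fails. ∎

## EC.5. Proof of Theorem 6

Counting the subsets of positive integers $N_1,\dots,N_m$ with a prescribed sum is #P-complete (see Faliszewski and Hemaspaandra 2009). By taking differences, it is #P-hard to count those whose sum exceeds a given integer $B$. Put $N=\sum_iN_i$. We build an instance for each $B\in\{0,\dots,N\}$.

**Virtual types.** By (1) and (7), selling quality $q$ to a customer of *virtual type* $z=z_t(\omega)$ earns
$$q(z-q)=z^2/4-(q-z/2)^2.$$
Any distribution of $z$ on finitely many positive values $z^1>z^2>\cdots$ can be realized. Give the type $E[z\mid z\ge z^l]$ the probability of $z^l$. The least concave majorant of $\beta\,\theta_t(\beta)$ then has slopes $z^l$. This conversion takes polynomial time, so we specify virtual types directly.

**The instance.** Let
$$Q=2^{m+1},\qquad Q_i=Q+2^i\ \ (0\le i\le m),\qquad\eta=\varepsilon=\frac1{100Q^2}.$$
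*Location $i$* holds one unit of quality $Q_i$ and one of quality $Q_i+\eta$.

For $1\le i\le m$, let $\pi_i=\kappa N_i/(1-2^{-i})$, where $\kappa$ makes the $\pi_i$ sum to one. Then $\kappa N\le1$, so $\xi=\varepsilon\kappa(N+B)$ is at most $2\varepsilon$. Customers come in the following chronological order.

1. For each $i=1,\dots,m$, a customer of location $i$ arrives surely. Her virtual type is $2Q_i+\eta\pm\frac14$, with equal probabilities.
2. A customer of location $0$ arrives surely, with virtual type $2Q_0+\eta+\xi$.
3. For each $i=1,\dots,m$, a customer of location $i$ arrives with probability $\frac12$, with virtual type $2Q_i+\eta$.
4. A last customer arrives with probability $\varepsilon$. Her virtual type is $Q_0+Q_i+\eta$ with probability $\pi_i$.

**In stages 1–3, each customer is served from her own location.** Her virtual type is $z=2Q_i+\eta+\zeta$ with $|\zeta|\le\frac14$. Her own two units are within $\frac14$ of $z/2$, and all others are at distance at least $\frac34$. So any other action, including no sale, loses at least $\frac12$ immediately. The higher of her two units earns $\eta\zeta$ more than the lower.

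If all earlier customers were served from their own locations, the rule can be followed throughout stages 1–3, since each location has two units and at most two customers. The rule gives each later customer in these stages a reward within $\eta/4$ of her best possible one. The last customer contributes at most $3\varepsilon Q^2$. A first deviation therefore gains at most
$$(2m+1)\eta/4+3\varepsilon Q^2<\tfrac12$$
later, and it is strictly suboptimal.

**Stage 1 produces random bits.** Let $\chi_i=1$ if the higher unit remains at location $i$ after stages 1 and 2, and $\chi_i=0$ otherwise. Stage 3 rewards do not depend on these bits. Changing one bit changes the expected reward of stage 4 by at most $\varepsilon\eta Q<\eta/4$. Each stage 1 customer therefore receives the unit with the larger immediate reward, and $\chi_1,\dots,\chi_m$ are independent fair bits.

**Stage 2 compares a subset sum with $B$.** The firm chooses $\chi_0$ knowing the other bits. Choosing $\chi_0=1$ instead of $0$ costs $\eta\xi$ immediately.

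The last customer receives the remaining unit nearest to $z/2$. Take $z=Q_0+Q_i+\eta$. Units at locations $1,\dots,i-1$ are nearer than those at locations $0$ and $i$, and units at higher locations are farther. The qualities $Q_0+\eta$ and $Q_i$ earn the same reward. It exceeds the common reward of $Q_0$ and $Q_i+\eta$ by $\eta(2^i-1)$.

Choosing $\chi_0=1$ gains this amount exactly when locations $1,\dots,i-1$ are empty and location $i$ is either empty or has $\chi_i=1$. Otherwise it gains nothing. Given the bits, this event has probability $2^{-i}(1+\chi_i)$. The net advantage of $\chi_0=1$ is thus
$$\varepsilon\eta\sum_{i=1}^m\pi_i(1-2^{-i})(1+\chi_i)-\eta\xi=\varepsilon\eta\kappa\Big(\sum_{i=1}^mN_i\chi_i-B\Big).$$

**Recovering the count.** With $\chi_0=0$, only the stage 2 reward $(Q_0+\eta)(Q_0+\xi)$ depends on $B$. The optimal profit is therefore
$$W(B)=W_0+\varepsilon\kappa(Q_0+\eta)B+\varepsilon\eta\kappa\,E\Big(\sum_{i=1}^mN_i\chi_i-B\Big)^+,$$
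where $W_0$ does not depend on $B$. For $0\le B<N$,
$$\Pr\Big(\sum_{i=1}^mN_i\chi_i>B\Big)=\frac{W(B)-W(B+1)+\varepsilon\kappa(Q_0+\eta)}{\varepsilon\eta\kappa}.$$
Multiplying by $2^m$ gives the required count from the optimal profits of two instances of polynomial size. ∎
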